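# Learning Centroids via Same-Cluster Queries: Tight Bounds for Locally and Globally Optimal Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem, posed by Li, Song and Zhang, of approximating the centroids of all irreducible clusters with a same-cluster oracle. Their algorithms are stated to use a number of queries independent of the number $n$ of points. We show that this is impossible even when the true clustering is an optimal 3-means solution, and we determine the complexity under three standard notions of $k$-means optimality. For every fixed $k\ge3$ and $n\ge\epsilon^{-3}$, it is $\Theta((n/\epsilon)^{2/3})$ for fixed points of Lloyd's method, $\Theta((n/\epsilon)^{1/2})$ for local optima of Hartigan's method, and $\Theta(n^{1/3}/\epsilon)$ for global optima. We also settle the case $k=2$, where two of the three rates change. One polynomial-time algorithm attains all these bounds.

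## 1 Introduction

Clustering can become much easier when an expert is available to say whether two points belong together. Ashtiani et al. [2] formalized this as a *same-cluster oracle*. Ailon et al. [1] showed that if the oracle answers according to an optimal $k$-means clustering, then $\mathrm{poly}(k/\epsilon)$ queries yield a $(1+\epsilon)$-approximation of the total cost in polynomial time.

Li, Song and Zhang [12] proposed a more demanding goal. Each cluster that is not cheaply covered by the others should receive a center that is accurate *for that cluster*. They state that $\tilde O(\epsilon^{-4}KL^2)$ queries suffice for an arbitrary true clustering, where $K$ and $L$ count the recovered and the discovered clusters. This raises two questions.

1. Is a bound independent of $n$ possible for this guarantee, at least under the optimality assumption of [1]?
2. How does the number of queries grow as that assumption is weakened?

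In this paper we answer the first question negatively and give tight bounds for the second.

**Problem Setup.** The algorithm sees a multiset $X$ of $n$ points in Euclidean space. The oracle answers according to a hidden partition $X_1,\dots,X_k$. Let $\Phi(P,C)=\sum_{x\in P}\min_{c\in C}\|x-c\|^2$. Table 1 lists the remaining notation.

*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $n_i,\ \mu_i$ | size and centroid of $X_i$ |
| $\Delta_i$ | the cost $\Phi(X_i,\mu_i)$ |
| $X_J,\ C_J$ | $\bigcup_{i\in J}X_i$ and $\{\mu_i:i\in J\}$ |
| $D,\ L$ | set and number of discovered clusters |
| $I$ | set of recovered clusters |

**Definition 1** ($\epsilon$-recovery, the task of [12]). Output centers $(\tilde\mu_i)_{i\in I}$ for a nonempty set $I$ of clusters such that
$$\Phi(X_\ell,C_I)\le\epsilon\sum_{i\in I}\Delta_i\quad\text{for all }\ell\notin I,\tag{1.1}$$
$$\Phi(X_i,\tilde\mu_i)\le(1+\epsilon)\Delta_i\quad\text{for all }i\in I.\tag{1.2}$$

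**Definition 2** (stability). The clustering is

- *Lloyd-stable* if every point is at least as close to its own centroid as to any other;
- *Hartigan-stable* if moving one point to another cluster never lowers $\sum_i\Delta_i$;
- *optimal* if $\sum_i\Delta_i=\min_{|C|\le k}\Phi(X,C)$.

Each property implies the one above it. The *query complexity* of a class is the worst-case number of queries needed to succeed with probability $2/3$ on each of its instances. Throughout, $0<\epsilon\le1/100$.

**Our Contributions.** For each fixed $k$, we determine the query complexity of all three classes up to constant factors.

*Table 2: Query complexity of $\epsilon$-recovery with at most $n$ points and at most $k$ clusters, for $n\ge\epsilon^{-3}$.*

| True clustering | $k=2$ | fixed $k\ge3$ |
|---|---|---|
| Lloyd-stable | $\Theta(n^{1/2}/\epsilon)$ | $\Theta((n/\epsilon)^{2/3})$ |
| Hartigan-stable | $\Theta((n/\epsilon)^{1/2})$ | $\Theta((n/\epsilon)^{1/2})$ |
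| Optimal | $\Theta(\epsilon^{-2})$ | $\Theta(n^{1/3}/\epsilon)$ |

The lower bounds (Section 3) hold for adaptive algorithms with unlimited computation that know $k$. Those in the first row hold in $\mathbb R^4$, and the others use dimension proportional to the bound. The two main theorems of [12] would give $O(\epsilon^{-4})$ queries on these instances. They therefore fail as stated, and restoring the optimality assumption does not repair them. Remark 1 locates the gap.

Our algorithm (Section 4) makes $O(L^9)$ times the number of queries in the table. For the last column it needs no information about $k$. We have not optimized the exponent of $L$, and the correct dependence on the number of clusters remains open.

**Related Work.** The upper bounds of [1, 4] concern the total $k$-means cost and are unaffected by our results. The closest lower bounds that we know concern labels. Gamlath et al. [7] use a point set with many optimal clusterings to show that labeling most points takes $\Omega(d)$ queries in dimension $d$. Bressan et al. [3] prove lower bounds for exact recovery by hiding a single point. Such bounds do not transfer to Definition 1, which asks for no labels and lets cheap clusters be discarded.

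The gap between Lloyd's and Hartigan's local optima is studied in [11, 13]. Table 2 turns it into a polynomial separation in query complexity.

We borrow several tools. Hiding a label among points on a circle is due to Dasgupta [5]. The identity behind our optimal instances is the diagonal-shift invariance of weighted kernel $k$-means [6]. Our algorithm uses the sensitivities of Langberg and Schulman [10] and inverse-probability weights [8]. Its first phase adapts the test for new clusters in [12].

## 2 Preliminaries

We repeatedly use the identity $\Phi(X_i,c)=\Delta_i+n_i\|c-\mu_i\|^2$ and its weighted version. It shows that (1.2) holds exactly when $\|\tilde\mu_i-\mu_i\|\le\sqrt{\epsilon\Delta_i/n_i}$. We call this radius the *tolerance* of the cluster.

In a Lloyd-stable clustering,
$$\|x-\mu_j\|\ge\tfrac12\|\mu_i-\mu_j\|\quad\text{for }x\in X_i.\tag{2.1}$$
Hartigan stability is equivalent to the following condition (see [13]):
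$$\frac{n_i}{n_i-1}\|x-\mu_i\|^2\le\frac{n_j}{n_j+1}\|x-\mu_j\|^2\quad\text{for }x\in X_i,\ n_i\ge2,\ j\ne i.\tag{2.2}$$

The next two lemmata are proved in Appendix A. We write $s(P)=\sum_{x\in P}s(x)$.

**Lemma 1** (cf. [10]). *For each integer $\kappa\ge1$, one can compute in polynomial time scores $s_\kappa(x)\ge1/n$ with $s_\kappa(X)=O(\kappa)$ such that $\Phi(\{x\},C)\le s_\kappa(x)\Phi(X,C)$ for all $x\in X$ and $1\le|C|\le\kappa$.*

The stronger notions of stability constrain a cluster whose centroid is close to another centroid.

**Lemma 2.** *Let $i\ne j$ and $g=n_i\|\mu_i-\mu_j\|^2$. If the clustering is Hartigan-stable, then $\Delta_i\le n_ig$. If it is optimal, then $\|\sum_{x\in U}(x-\mu_i)\|^2\le4g|U|$ for every $U\subseteq X_i$.*

## 3 Lower Bounds

**Construction.** In our hard instances, one cluster gets its cost from points that are easy to find, while its centroid depends on points that are hard to find.

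Each instance consists of a set $Y$ and either one *stack* $H^+$ or two stacks $H^+,H^-$. A stack has $N$ *sites*, each holding $m$ copies of a point. Let $\mathcal P_0$ be the partition into $Y$ and the stacks. For a site $z$, let $\mathcal P_z$ be obtained from $\mathcal P_0$ by moving all copies of $z$ into the cluster of $Y$.

We compare two families of partitions. The first is $\{\mathcal P_z:z\in H^+\}$. The second is $\{\mathcal P_0\}$ if there is one stack, and $\{\mathcal P_z:z\in H^-\}$ if there are two. These partitions have two and three clusters, respectively. The construction is *separated* if no list of centers is a correct output for members of both families. The algorithm need not say which cluster each center is meant for.

**Analysis.** The proofs are in Appendix B. Throughout this section, $n\ge\epsilon^{-3}$.

**Lemma 3.** *On a separated construction, $\epsilon$-recovery requires at least $N/6$ queries.*

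It remains to place the points so that both families are stable and $N$ is large. For Lloyd stability, each stack lies on a circle. The set $Y$ pulls the centroid of its cluster off the circle by just enough that its Voronoi cell contains a single site.

**Lemma 4.** *There are separated constructions on at most $n$ points in $\mathbb R^4$, with both families Lloyd-stable, that have $N=\Omega(n^{1/2}/\epsilon)$ with one stack and $N=\Omega((n/\epsilon)^{2/3})$ with two.*

For Hartigan stability we replace the circle by a simplex.

**Lemma 5.** *There is a separated one-stack construction on at most $n$ points, with both families Hartigan-stable, that has $N=\Omega((n/\epsilon)^{1/2})$.*

A unique optimal clustering can be found without queries, so the last construction must have many exact ties. We glue two weighted simplices along a common face $Y$. Every partition of the locations that keeps the two stacks apart is then optimal.

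**Lemma 6.** *There are separated constructions on at most $n$ points, with both families optimal, that have $N=\Omega(\epsilon^{-2})$ with one stack and $N=\Omega(n^{1/3}/\epsilon)$ with two.*

Lemmata 3–6 together give the first half of our result.

**Theorem 7.** *All lower bounds in Table 2 hold, with absolute constants.*

*Remark 1.* The first lemma in Appendix B of [12], quoted from [1], asserts that $\Phi(\{x\},C)\ge\frac{\epsilon}{64}\Phi(X_j,C)/n_j$ for points $x$ of the cluster being recovered. In [1], irreducibility means that using one center fewer substantially *increases* the optimal cost. A cluster can violate (1.1) merely because its own cost is large, and then the inequality can fail.

For example, take the two-stack instance of Lemma 6. Let $X_j$ be the cluster of $\mathcal P_z$ containing $Y$, and let $C$ consist of the other two centroids. Then $\Phi(\{z\},C)=O(n^{-1/3})\cdot\Phi(X_j,C)/n_j$.

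## 4 A Matching Algorithm

**Algorithm.** We draw one weighted sample, of size about $T$, and estimate each centroid by a weighted mean. There are two difficulties.

1. A cluster may be *buried*: much of its mass can escape the sample, and we cannot tell that this has happened.
2. Some centroids cannot be estimated within their tolerances, so $I$ must exclude them while still satisfying (1.1). Moreover, (1.1) refers to the true centroids. A small error in a small cluster is magnified when that cluster covers a large one.

For the first difficulty, we show that a buried cluster is small and has its centroid close to another centroid. Lemma 2 then limits the error further for the two stronger classes.

For the second, we consider clusters in decreasing order of sampled weight. A cluster is thus compared only with centers whose errors it cannot magnify.

> **Algorithm 1** (with a budget parameter $t$).
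>
> *Phase 1.* Let $D$ contain the cluster of an arbitrary point. Keep one representative for each cluster in $D$. With $\kappa=|D|$, draw up to $\lceil50\epsilon^{-1}s_\kappa(X)\ln(100\kappa^2)\rceil$ independent points with probabilities proportional to $s_\kappa$, and query each against the representatives. When a new cluster appears, add it to $D$ and start a new round. If none appears, set
> $$L=|D|,\qquad\Lambda=1000L,\qquad T=\Lambda^7t,\qquad\alpha=\epsilon/\Lambda.$$
>
> *Phase 2.* Put each $x\in X$ in $S$ independently with probability $p_x=\min\{1,Ts_L(x)\}$, and give it weight $w_x=1/p_x$. Abort if $|S|>100Ts_L(X)$. Query all of $S$ against the representatives. For $i\in D$, let $\hat n_i$ and $\hat\mu_i$ be the total weight and weighted mean of $S\cap X_i$. Define
> $$\hat\Phi(P,C)=\sum_{x\in S\cap P}w_x\Phi(\{x\},C),\qquad\hat\Delta=\sum_{i\in D:\ \hat n_i>0}\hat\Phi(X_i,\hat\mu_i).$$
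>
> *Phase 3.* Scan the clusters with $\hat n_i>0$ in nonincreasing order of $\hat n_i$. Accept $i$ if $\hat\Phi(X_i,\hat\mu_j)>\alpha\hat\Delta$ for every previously accepted $j$. Let $I$ be the accepted set, and put $\tilde\mu_i=\hat\mu_i$ for $i\in I$.
>
> *Phase 4.* If $L=|I|=2$, number the clusters in scan order. If also $\hat n_2\|\hat\mu_2-\hat\mu_1\|^2\le\alpha^2\hat\Delta/\Lambda$, reset $\tilde\mu_2=\hat\mu_1$.
>
> Output $(\tilde\mu_i)_{i\in I}$ together with the representatives.

**Analysis.** The proofs are in Appendix C. We assume that $t\ge\epsilon^{-2}$ and that one of the following holds:

- (a) the clustering is Lloyd-stable and $t\ge(n/\epsilon)^{2/3}$;
- (b) it is Hartigan-stable and $t\ge(n/\epsilon)^{1/2}$;
- (c) it is optimal and $t\ge n^{1/3}/\epsilon$;
- (d) it is Lloyd-stable, $k\le2$ and $t\ge n^{1/2}/\epsilon$;
- (e) it is optimal and $k\le2$.

Let $v_x=w_x-1$, which is the variance of $w_x\mathbf 1[x\in S]$. We first show that the undiscovered clusters are negligible.

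**Lemma 8.** *With probability at least $0.98$, we have $|X_D|\ge n/2$, and for all $x\in X$ and $1\le|C|\le L$,*
$$\Phi(X\setminus X_D,C)\le\tfrac{\epsilon}{25}\Phi(X_D,C),\tag{4.1}$$
$$v_x\le n/T,\qquad v_x\Phi(\{x\},C)\le2\Phi(X_D,C)/T.\tag{4.2}$$
*If $p_x<1$, then (4.2) also holds with $w_x$ in place of $v_x$.*

Fix such an outcome of Phase 1 and define
$$\Delta=\sum_{i\in D}\Delta_i,\qquad\tau=\frac\Delta T\le\frac{\epsilon^2\Delta}{\Lambda^7},\qquad\bar v_i=\max_{x\in X_i}v_x,\qquad E_i=\hat n_i\|\hat\mu_i-\mu_i\|^2,$$
with $E_i=0$ if $\hat n_i=0$. By Lloyd stability, (4.2) with $C=C_D$ gives
$$v_x\|x-\mu_i\|^2\le2\tau\quad\text{for }i\in D,\ x\in X_i.\tag{4.3}$$

**Lemma 9.** *With probability at least $0.99$, for all $i\in D$ and all nonempty $J\subseteq D$,*
$$\hat n_i\le\Lambda n_i,\qquad n_i\le2\hat n_i+\Lambda\bar v_i,\qquad\hat n_iE_i\le\Lambda\min\{2n_i\tau,\ \bar v_i\Delta_i\},\tag{4.4}$$
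$$|\hat\Phi(X_i,C_J)-\Phi(X_i,C_J)|\le\tfrac12\Phi(X_i,C_J)+\Lambda\Phi(X_D,C_J)/T.\tag{4.5}$$

Taking $J=D$ in (4.5), and separately summing (4.5) over $i$, we obtain
$$|\hat\Phi(X_i,\mu_i)-\Delta_i|\le\Delta_i/2+\Lambda\tau,\tag{4.6}$$
$$\tfrac14\Phi(X_D,C_J)\le\hat\Phi(X_D,C_J)\le2\Phi(X_D,C_J).\tag{4.7}$$

Call $i\in D$ *buried* if $n_i<2\Lambda\bar v_i$. This property does not depend on $S$. When $L\ge2$, let $g_i=n_i\min_{j\in D\setminus\{i\}}\|\mu_i-\mu_j\|^2$.

**Lemma 10.** *If $i$ is buried, then $n_i<2\Lambda n/T$, $L\ge2$ and $g_i\le32\Lambda\tau$. On the event of Lemma 9:*

1. *if $i$ is not buried, then $n_i\le4\hat n_i$ and $E_i\le8\Lambda\tau$;*
2. *if $i$ is buried, then $E_i\le4\Lambda^2n\tau/T$;*
3. *the first cluster scanned is not buried and has sampled weight at least $n/(8L)$.*

The second bound is too weak when $T$ is about $n^{1/3}$. For optimal clusterings we remove its dependence on $n$ by conditioning on the heaviest sampled point.

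**Lemma 11.** *If the clustering is optimal, then with probability at least $0.99$, every buried $i$ has $E_i\le\Lambda^3\tau$.*

From now on we assume these events. In cases (a), (b) and (d) we have $t^2\ge n/\epsilon$, and in cases (c) and (e) Lemma 11 applies. Hence in every case
$$E_i\le\alpha\Delta/\Lambda\quad\text{for all }i\in D,\qquad\Delta/5\le\hat\Delta\le2\Delta.\tag{4.8}$$
The second claim follows from the first, from (4.7), and from $\hat\Delta=\hat\Phi(X_D,C_D)-\sum_iE_i$.

We can now prove reducibility, even for all omitted clusters taken together.

**Lemma 12.** $\sum_{\ell\notin I}\Phi(X_\ell,C_I)\le\epsilon\sum_{i\in I}\Delta_i$.

It remains to prove (1.2). If $\Delta=0$, every estimate is exact and Phase 4 changes nothing, so assume $\Delta>0$. Call $i$ *wide* if $\Delta_i\ge\alpha\Delta/100$, and *narrow* otherwise. A narrow cluster is accepted only when it is far enough from the earlier ones to be well sampled.

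**Lemma 13.** *If $i\in I$ is narrow, then $\hat\mu_i$ satisfies (1.2).*

The exponents $2/3$, $1/2$ and $1/3$ come from clusters that are both wide and buried.

**Lemma 14.** *Let $i\in I$ be wide. If $i$ is not buried, or if one of (a)–(c) holds, then $\hat\mu_i$ satisfies (1.2).*

With two clusters, a buried cluster has only one possible neighbor, and the neighbor's center will serve for both.

**Lemma 15.** *If Phase 4 resets $\tilde\mu_2$, the new center satisfies (1.2). In cases (d) and (e), the reset occurs whenever $I$ contains a buried cluster.*

Combining these lemmata, we obtain the second half of our result.

**Theorem 16.** *Suppose that $t\ge\epsilon^{-2}$ and one of (a)–(e) holds. Algorithm 1 runs in polynomial time, makes $O(L^9t)$ queries, and solves $\epsilon$-recovery with probability at least $0.95$. In particular, all upper bounds in Table 2 hold.*

## A Omitted Proofs in Section 2

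### A.1 Proof of Lemma 1

Compute a $\gamma$-approximate $\kappa$-means solution $C^*$, where $\gamma$ is an absolute constant. This takes polynomial time [9]. Suppose $x$ lies in the cell $P$ of $c\in C^*$. Apply the triangle inequality along $x,c,y$ and the center of $C$ nearest to $y$. Squaring and averaging over $y\in P$ gives
$$\Phi(\{x\},C)\le3\|x-c\|^2+3\big(\Phi(P,c)+\Phi(P,C)\big)/|P|.$$
Since $\Phi(X,C^*)\le\gamma\Phi(X,C)$, we may take
$$s_\kappa(x)=\frac{3\gamma\|x-c\|^2}{\Phi(X,C^*)}+\frac{3(\gamma+1)}{|P|},$$
with $0/0=0$. These scores sum to at most $3\gamma+3(\gamma+1)\kappa$. ∎

### A.2 Proof of Lemma 2

The first claim is trivial if $n_i=1$. Otherwise, summing (2.2) over $X_i$ gives $\frac{n_i}{n_i-1}\Delta_i\le\Delta_i+g$, so $\Delta_i\le(n_i-1)g$.

For the second, let $U\ne\emptyset$ have centroid $\nu$. Replace $\mu_i$ by $\nu$, serve $U$ from $\nu$, and serve $X_i\setminus U$ from $\mu_j$. The cost of $X_i$ becomes $\Delta_i+g-|U|\|\nu-\mu_j\|^2$. Optimality forces $|U|\|\nu-\mu_j\|^2\le g$. By the triangle inequality, $\sqrt{|U|}\,\|\nu-\mu_i\|\le2\sqrt g$, which is the claim. ∎

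## B Omitted Proofs in Section 3

Call cluster $\ell$ *essential* if $\Phi(X_\ell,\{\mu_i\}_{i\ne\ell})>\epsilon\sum_{i\ne\ell}\Delta_i$. An essential cluster belongs to every $I$ satisfying (1.1). In a Lloyd-stable clustering, the left side is at least $\Delta_\ell$.

In $\mathcal P_z$, let $A$ be the cluster containing $Y$, and let $B$ be the rest of the stack of $z$. Our two-stack constructions are symmetric, so it suffices to examine $z\in H^+$.

### B.1 Proof of Lemma 3

Suppose an algorithm makes at most $q$ queries. Choose one of the two families uniformly, and then a uniform member of it. Each $\mathcal P_z$ has probability $1/(2N)$.

Fix the random bits and run the algorithm against $\mathcal P_0$ for at most $q$ queries. This run touches at most $2q$ sites. On $\mathcal P_z$ with $z$ untouched, the run is identical. By separation, its output is wrong on one entire family. The success probability is therefore at most $1/2+q/N$, which forces $q\ge N/6$. ∎

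### B.2 Proof of Lemma 4

Let $m\ge4$ and $N\ge\max\{m,5\}$. Write $\mathbb R^4=\mathbb R^2\times\mathbb R\times\mathbb R$, and call the middle component the *height*. Define $h_0>0$ by
$$\sqrt{1+h_0^2}=\frac{(m+2)N}{2(N-1)}.$$
Then $h_0>m/2$ and $1+h_0^2\le m^2$. We will take $h\in(m/2,h_0)$ sufficiently close to $h_0$.

The sites of $H^\pm$ are $(u,\pm h,0)$, where $u$ ranges over the vertices of a regular $N$-gon on the unit circle. Let $Y=\{(0,0,R),(0,0,-R)\}$, where $R^2=2\epsilon Nm$.

*Stability.* The partition $\mathcal P_0$ is clearly Lloyd-stable. For $z=(u,h,0)$, we have
$$\mu_A=\frac m{m+2}\,z,\qquad\mu_B=\Big(-\frac u{N-1},\,h,\,0\Big).$$
Let $F(x)=\|x-\mu_A\|^2-\|x-\mu_B\|^2$. Then
$$F(z)=\frac{4(1+h^2)}{(m+2)^2}-\frac{N^2}{(N-1)^2},$$
which is negative and tends to $0$ as $h\uparrow h_0$. For another site $z'=(u',h,0)$,
$$F(z')-F(z)=2\big(1-\langle u,u'\rangle\big)\Big(\frac m{m+2}+\frac1{N-1}\Big).$$
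This is positive and independent of $h$. So for $h$ close to $h_0$, we have $F(z)<0<F(z')$ for all $z'\ne z$.

Every site is within distance $2$ of its own centroid. Any centroid whose height has the opposite sign is at distance at least $h>2$ from it. Hence all sites are assigned to their nearest centroids.

The points of $Y$ are orthogonal to all centroids, so their nearest centroid is the one of least norm. This is $\mu_A$. Indeed, $h>m/2$ implies $\|\mu_A\|^2=\frac{m^2(1+h^2)}{(m+2)^2}<h^2$, and the other centroids have norm at least $h$.

*Costs.* We have
$$\Delta_A=2R^2+\frac{2m}{m+2}(1+h^2)\in[4\epsilon Nm,\ 4\epsilon Nm+2m^2],$$
and in particular $\Delta_A\le3Nm$. Thus $A$ has squared tolerance at most $4\epsilon^2N+m/50$. Its centroid has height at least $m/3$. A stack with at most one site removed has cost in $[Nm/2,Nm]$ and tolerance below $1$. It follows that all clusters of $\mathcal P_z$ are essential. So is $Y$ in $\mathcal P_0$, whose cost is $4\epsilon Nm$.

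*Two stacks.* Take $m=\lfloor(\epsilon^2n)^{1/3}\rfloor\ge4$ and $N=\lfloor m^2/(100\epsilon^2)\rfloor$. There are $2Nm+2\le n$ points, and $N=\Omega((n/\epsilon)^{2/3})$.

The squared tolerance of $A$ is at most $m^2/25+m/50<(m/3)^2$. A correct output therefore has exactly two centers of positive height if $z\in H^+$, and exactly one if $z\in H^-$. Hence the construction is separated.

*One stack.* Take $m=\lfloor\epsilon\sqrt n\rfloor\ge10$ and $N=\lfloor m/(200\epsilon^2)\rfloor$. There are $Nm+2\le n$ points, and $N=\Omega(\sqrt n/\epsilon)$.

In $\mathcal P_0$, the squared tolerance of $Y$ is $2\epsilon^2Nm\le(m/10)^2$. A correct output thus contains a center of height at most $m/10$. In $\mathcal P_z$, the squared tolerance of $A$ is at most $m/25\le(m/10)^2$. Every center of a correct output then has height at least $\min\{m/3-m/10,\ h-1\}>m/10$. ∎

### B.3 Proof of Lemma 5

Take $m=\lfloor\sqrt{\epsilon n}\rfloor\ge100$ and $N=\lfloor m/(2\epsilon)\rfloor=\Omega(\sqrt{n/\epsilon})$. Let $b_0,\dots,b_N$ be orthonormal. The sites are $b_1,\dots,b_N$, and $Y=\{y\}$ with $y=mb_0$. There are $Nm+1\le n$ points.

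*Stability.* We check (2.2). The cluster not containing $y$ has $M\in\{N-1,N\}$ sites, and $M\ge m$. In $\mathcal P_z$ we have $\mu_A=\frac m{m+1}(z+b_0)$.

- For a point in the cluster not containing $y$, the left side is $\frac{Mm-m}{Mm-1}<1$. The right side is $(1+m^2)/2>1$ in $\mathcal P_0$, and $\frac{m+1}{m+2}\big(1+\frac{2m^2}{(m+1)^2}\big)>1$ in $\mathcal P_z$.
- For a copy of $z$ in $A$, the left side is $\frac{1+m^2}{m(m+1)}<1$. The right side is $\frac{Mm+m}{Mm+1}>1$.
- For $y\in A$, the left side is $\frac{m(1+m^2)}{m+1}<m^2-1$. The right side is at least $\frac{Mm}{Mm+1}m^2>m^2-1$.

*Separation.* In $\mathcal P_0$, the cluster $\{y\}$ is essential because $m^2>\epsilon Nm$. Its tolerance is zero, so a correct output contains $y$. In $\mathcal P_z$, both centroids have $b_0$-coordinate below $1$, and both tolerances are below $\sqrt m$. So no correct output contains $y$. ∎

### B.4 Proof of Lemma 6

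Let $a\le m$ be positive integers and $N=\lfloor a/(2\epsilon)\rfloor$. Take $a+2N$ orthonormal vectors $f_1,\dots,f_a,b_1^\pm,\dots,b_N^\pm$, and put $\bar f=\frac1a\sum_jf_j$. Let $Y=\{f_1,\dots,f_a\}$. The sites of $H^+$ are $b_j^+/\sqrt m$, and those of $H^-$ are $2\bar f+b_j^-/\sqrt m$.

Define the *height* of $x$ as $\sqrt a\,\langle\bar f-x,\bar f\rangle$. This is an affine function whose gradient has norm $1$. It equals $0$ on $Y$ and $\pm1/\sqrt a$ on $H^\pm$.

*Optimality.* A *location* is a site or a point of $Y$. Since $\|f_j-2\bar f\|=1$, distinct locations $x,x'$ with multiplicities $\omega,\omega'$ satisfy
$$\|x-x'\|^2\ge1/\omega+1/\omega',$$
with equality unless they lie in different stacks. A cluster made of $q$ whole locations, with total multiplicity $W$, therefore costs
$$\frac1W\sum_{i<j}\omega_i\omega_j\|x_i-x_j\|^2\ \ge\ \frac1W\sum_{i<j}(\omega_i+\omega_j)=q-1.$$
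Equality holds if the cluster meets at most one stack.

Given at most $k$ centers, we can assign all copies of each location to the same nearest center. Their cost is thus at least $a+2N-k$. The partitions $\mathcal P_0$ and $\mathcal P_z$ attain this value, so they are optimal.

In $\mathcal P_z$ we have $\Delta_A=a$ and $\Delta_B=N-2$, and a whole stack costs $N-1$. The height of $\mu_A$ is $\frac m{(m+a)\sqrt a}\ge\frac1{2\sqrt a}$.

*Two stacks.* Take $a=\lfloor n^{1/3}/2\rfloor\ge1/(4\epsilon)$ and $m=\lceil4\epsilon a^2\rceil$, so that $a\le m\le5\epsilon a^2$. There are $2Nm+a\le6a^3\le n$ points, and $N=\Omega(n^{1/3}/\epsilon)$.

All three clusters are essential, since $a>\epsilon(2N-3)$ and $N-2>\epsilon(N+a)$. All tolerances are less than $\sqrt{\epsilon a/m}\le1/(2\sqrt a)$. A correct output therefore has exactly two centers of positive height if $z\in H^+$, and exactly one if $z\in H^-$.

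*One stack.* Take $a=m=\lfloor1/(20\epsilon)\rfloor\ge5$. There are $Nm+a\le\epsilon^{-3}\le n$ points, and $N=\Omega(\epsilon^{-2})$. In both families, all tolerances are less than $\sqrt\epsilon<1/(4\sqrt a)$.

In $\mathcal P_0$, the cluster $Y$ is essential because $a-1>\epsilon N$. A correct output thus contains a center of height below $1/(4\sqrt a)$. In $\mathcal P_z$, every center of a correct output has height above $1/(4\sqrt a)$. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 8

If $s_\kappa(X\setminus X_D)>\epsilon/50$ in round $\kappa$, the round finds no new cluster with probability at most $1/(100\kappa^2)$. These bounds sum to less than $0.02$. So with probability at least $0.98$, Phase 1 ends with $s_L(X\setminus X_D)\le\epsilon/50$.

Lemma 1 then gives $|X\setminus X_D|\le\epsilon n/50$ and $\Phi(X\setminus X_D,C)\le\frac\epsilon{50}\Phi(X,C)$. Hence $\Phi(X,C)\le2\Phi(X_D,C)$, and (4.1) follows. If $p_x=1$, then $v_x=0$. Otherwise $v_x<w_x=1/(Ts_L(x))$, and Lemma 1 gives (4.2). ∎

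### C.2 Proof of Lemma 9

The variable $\hat n_i$ has mean $n_i$ and variance at most $n_i\bar v_i$. The variable
$$\hat n_iE_i=\Big\|\sum_{x\in S\cap X_i}w_x(x-\mu_i)\Big\|^2$$
has mean $\sum_{x\in X_i}v_x\|x-\mu_i\|^2$, which is at most $\min\{2n_i\tau,\bar v_i\Delta_i\}$ by (4.3). By Markov's and Chebyshev's inequalities, each part of (4.4) fails with probability at most $1/\Lambda$. For the middle part we use $\sqrt{\Lambda n_i\bar v_i}\le(n_i+\Lambda\bar v_i)/2$.

For (4.5), let $M=2\Phi(X_D,C_J)/T$, and let $u$ be the right side of (4.5). The claim is trivial if $M=0$. Otherwise $\hat\Phi(X_i,C_J)$ is a sum of independent terms, with total mean $\Phi(X_i,C_J)\le2u$. By Lemma 8 its nonconstant terms lie in $[0,M]$, so its variance is at most $2uM$. Since $u\ge\Lambda M/2$, Bernstein's inequality bounds the failure probability by
$$2\exp\Big(-\frac{u^2}{4uM+2uM/3}\Big)\le2e^{-\Lambda/10}.$$
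The total failure probability is at most $3L/\Lambda+2L2^Le^{-100L}<0.01$. ∎

### C.3 Proof of Lemma 10

Let $i$ be buried. By (4.2), $n_i<2\Lambda n/T<|X_D|$, so $L\ge2$. For $C=C_{D\setminus\{i\}}$ we have $\Phi(X_D,C)\le\Delta+g_i$. By (2.1), every $x\in X_i$ has $\Phi(\{x\},C)\ge g_i/(4n_i)$. Now (4.2) gives
$$\frac{g_i}{8\Lambda}\le\frac{\bar v_ig_i}{4n_i}\le\frac{2(\Delta+g_i)}T.$$
As $T\ge32\Lambda$, this implies $g_i\le32\Lambda\tau$.

Item 1 follows directly from (4.4). So does item 2, because $\hat n_i\ge1$ whenever $\hat n_i>0$.

For item 3, the largest cluster in $D$ has at least $n/(2L)$ points, so it is not buried. By item 1 its sampled weight is at least $n/(8L)$, and the same then holds for the first cluster scanned. By (4.4), that cluster has at least $n/(8L\Lambda)>2\Lambda n/T$ points, so it is not buried. ∎

### C.4 Proof of Lemma 11

Fix a buried $i$, and translate so that $\mu_i=0$. Order $X_i$ by nondecreasing weight. If no point of $X_i$ is sampled, then $E_i=0$. Otherwise condition on the last sampled point being $z$, and let $U$ be the set of all points preceding $z$. The points of $U$ are still sampled independently with their original probabilities.

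Let $\hat u$ be the sampled weight in $U$, so that $\hat n_i=\hat u+w_z$. It has mean $|U|$ and variance at most $|U|v_z$. As in Lemma 9, with probability at least $1-1/\Lambda$ we have $|U|\le2\hat u+\Lambda v_z$, and hence
$$|U|+1\le\Lambda\hat n_i.$$
Let $\xi=\sum_{x\in S\cap U}w_xx-\sum_{x\in U}x$. By (4.3), $\mathbb E\|\xi\|^2\le2|U|\tau$. So $\|\xi\|^2\le2\Lambda|U|\tau$ with probability at least $1-1/\Lambda$.

Assume both events, and write
$$\hat n_i\hat\mu_i=\xi+\sum_{x\in U\cup\{z\}}x+v_zz.$$
The first term has squared norm at most $2\Lambda^2\hat n_i\tau$. By Lemmata 2 and 10, the second has squared norm at most $4g_i(|U|+1)\le128\Lambda^2\hat n_i\tau$. By (4.3) and $v_z\le\hat n_i$, the third has squared norm at most $2\hat n_i\tau$. Thus $E_i\le3\cdot132\Lambda^2\tau\le\Lambda^3\tau$.

Averaging over $z$ and taking a union bound over $i$, the failure probability is at most $2L/\Lambda<0.01$. ∎

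### C.5 Proof of Lemma 12

Suppose $\ell$ is rejected because of a previously accepted $j$. Then $\hat n_\ell\le\hat n_j$, so (4.8) gives
$$\hat\Phi(X_\ell,\mu_j)\le2\hat\Phi(X_\ell,\hat\mu_j)+2E_j\le5\alpha\Delta.\tag{C.1}$$
Clusters with $\hat n_\ell=0$ contribute nothing to $\hat\Phi$. Hence $\hat\Phi(X_D,C_I)\le2\Delta+5L\alpha\Delta\le3\Delta$, and $\Phi(X_D,C_I)\le12\Delta$ by (4.7).

For $\ell\in D\setminus I$, Lloyd stability and (4.5) now give
$$\Delta_\ell\le\Phi(X_\ell,C_I)\le10\alpha\Delta+24\Lambda\tau\le11\alpha\Delta.$$
In particular, $\sum_{i\in I}\Delta_i\ge\Delta/2$. Together with (4.1), this yields
$$\sum_{\ell\notin I}\Phi(X_\ell,C_I)\le11L\alpha\Delta+\tfrac{12}{25}\epsilon\Delta\le\tfrac12\epsilon\Delta\le\epsilon\sum_{i\in I}\Delta_i.\qquad∎$$

### C.6 Proof of Lemma 13

It suffices to prove
$$\bar v_i\le\epsilon\hat n_i/\Lambda^4.\tag{C.2}$$
Indeed, (4.4) then gives $n_i\le3\hat n_i$ and $E_i\le\epsilon\Delta_i/\Lambda^3$, so $n_i\|\hat\mu_i-\mu_i\|^2\le\epsilon\Delta_i$.

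If $i$ is scanned first, then $\bar v_i\le n/T\le8L\hat n_i/T$ by Lemma 10, and (C.2) holds.

Otherwise, let $j$ be the previously accepted cluster that minimizes $r=\|\mu_i-\mu_j\|$. Since $i$ is accepted and $\hat n_i\le\hat n_j$,
$$\alpha\Delta/5<\hat\Phi(X_i,\hat\mu_j)\le3\big(\hat\Phi(X_i,\mu_i)+\hat n_ir^2+E_j\big).$$
As $i$ is narrow, (4.6) gives $\hat\Phi(X_i,\mu_i)\le0.016\,\alpha\Delta$. Also $E_j\le0.001\,\alpha\Delta$. Therefore $\hat n_ir^2>\alpha\Delta/25$.

Let $J=\{\ell\in D:\|\mu_\ell-\mu_i\|\ge r\}$. It contains every cluster accepted before $i$. We bound $\hat\Phi(X_\ell,C_J)$ for each $\ell\in D$.

- If $\ell\in J$, it is at most $\hat\Phi(X_\ell,\mu_\ell)$.
- If $\ell$ was rejected before $i$ was scanned, it is at most $5\alpha\Delta$ by (C.1).
- Otherwise $\hat n_\ell\le\hat n_i$ and $\|\mu_\ell-\mu_j\|\le2r$, so it is at most $2\hat\Phi(X_\ell,\mu_\ell)+8\hat n_ir^2$.

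Summing over $\ell$ gives
$$\hat\Phi(X_D,C_J)\le5\Delta+8L\hat n_ir^2\le126\,\hat n_ir^2/\alpha.$$
By (4.7), $\Phi(X_D,C_J)\le504\,\hat n_ir^2/\alpha$. By (2.1), every point of $X_i$ is at distance at least $r/2$ from $C_J$. Thus (4.2) gives $\bar v_i\le4032\,\hat n_i/(\alpha T)$. This implies (C.2), because $T\ge\Lambda^7\epsilon^{-2}$. ∎

### C.7 Proof of Lemma 14

A wide cluster has $\epsilon\Delta_i\ge\alpha^2\Delta$. So it suffices to bound $n_i\|\hat\mu_i-\mu_i\|^2=n_iE_i/\hat n_i$ by $\alpha^2\Delta$. If $i$ is not buried, Lemma 10 gives the bound $32\Lambda\tau\le\alpha^2\Delta$. Suppose that $i$ is buried.

*Case (a).* By Lemma 10 and $\hat n_i\ge1$,
$$\frac{n_iE_i}{\hat n_i}\le\frac{8\Lambda^3n^2\Delta}{T^3}\le\frac{8\epsilon^2\Delta}{\Lambda^{18}}\le\alpha^2\Delta.$$

*Case (b).* By Lemmata 2 and 10,
$$\Delta_i\le n_ig_i\le\frac{64\Lambda^2n\Delta}{T^2}\le\frac{64\epsilon\Delta}{\Lambda^{12}}<\frac{\alpha\Delta}{100}.$$
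So a wide cluster cannot be buried.

*Case (c).* Applying Lemma 2 to singletons gives $\|x-\mu_i\|^2\le4g_i\le128\Lambda\tau$ for all $x\in X_i$. By (4.6),
$$\alpha\Delta/400\le\hat\Phi(X_i,\mu_i)\le128\Lambda\tau\,\hat n_i,$$
so $\hat n_i\ge\epsilon T/\Lambda^4$. Lemmata 10 and 11 now give
$$\frac{n_iE_i}{\hat n_i}\le\frac{2\Lambda^8n\Delta}{\epsilon T^3}\le\frac{2\epsilon^2\Delta}{\Lambda^{13}}\le\alpha^2\Delta.\qquad∎$$

### C.8 Proof of Lemma 15

Suppose the reset occurs. Since cluster 2 was accepted,
$$\hat\Phi(X_2,\mu_2)\ge\hat\Phi(X_2,\hat\mu_2)=\hat\Phi(X_2,\hat\mu_1)-\hat n_2\|\hat\mu_2-\hat\mu_1\|^2\ge\alpha\hat\Delta/2\ge\alpha\Delta/10.$$
By (4.6), cluster 2 is wide. So it suffices to bound $n_2\|\hat\mu_1-\mu_2\|^2$ by $\alpha^2\Delta$. We apply Lemma 10.

If cluster 2 is not buried, this quantity is at most
$$8\big(\hat n_2\|\hat\mu_1-\hat\mu_2\|^2+E_2\big)\le16\alpha^2\Delta/\Lambda+64\Lambda\tau\le\alpha^2\Delta.$$
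If it is buried, then $n_2<2\Lambda n/T\le\hat n_1$, and the quantity is at most $2E_1+2g_2\le80\Lambda\tau\le\alpha^2\Delta$.

Now assume (d) or (e), and suppose that $I$ contains a buried cluster. The first cluster scanned is not buried, so $L=|I|=2$ and cluster 2 is buried. We have $E_1,E_2\le\epsilon^2\Delta/\Lambda^4$. In case (d) this follows from Lemma 10 and $t^2\ge n/\epsilon^2$, and in case (e) from Lemmata 10 and 11. Using $\hat n_2\le\hat n_1$ and $\hat n_2\le\Lambda n_2$, we get
$$\hat n_2\|\hat\mu_2-\hat\mu_1\|^2\le3(E_2+\Lambda g_2+E_1)\le9\epsilon^2\Delta/\Lambda^4\le\alpha^2\hat\Delta/\Lambda.$$
So the reset occurs. ∎

### C.9 Proof of Theorem 16

By Markov's inequality, Phase 2 aborts with probability at most $0.01$. Adding the failure probabilities of Lemmata 8, 9 and 11 gives at most $0.05$. Outside these events, Lemma 12 gives (1.1) and Lemmata 13–15 give (1.2).

Phase 1 makes $\sum_{\kappa\le L}O(\kappa^2\log(2\kappa)/\epsilon)=O(L^4/\epsilon)$ queries. Phase 2 makes at most $100LTs_L(X)=O(L^9t)$, and the other phases make none. Every step takes polynomial time.

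When $n\ge\epsilon^{-3}$, each rate in Table 2 is at least $\epsilon^{-2}$ and is nondecreasing in $n$. It can therefore serve as $t$ on every instance of its class with at most $n$ points. Since $L\le k$, the upper bounds follow. ∎
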